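# A Short Convergence Proof of the Approximate Dual Averaging Method for Multiagent Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $O(1/\sqrt T)$ bound of Yuan and Yang on the expected saddle-value error of distributed dual averaging. The constraint sets are compact, the subgradients are bounded, and the projection errors decay as $1/\sqrt k$. The network is strongly connected over blocks of fixed length, with doubly stochastic weights whose diagonal and nonzero entries are bounded below. The printed theorem needs two corrections, both of which we show to be necessary: the noise, of bounded second moment, must have zero mean *given the past*, and one factor $C_\alpha$ must be $1/C_\alpha$. We prove the corrected theorem with no larger constants. For step-size constant $C_\alpha\ge1$, this also gives the inequality as printed. The proof consists of two telescoping sums and a suitable choice of comparison point.

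## 1. Introduction

In a multiagent saddle-point problem, each node of a network holds one convex-concave function, and the nodes seek a saddle point of the sum by exchanging messages with their neighbors. Yuan and Yang [1] studied a dual averaging method for this problem that allows noisy subgradients and inexact projections. Their main result [1, Theorem 5] is an explicit $O(1/\sqrt T)$ bound on the expected error in the saddle value. Here we derive that bound, in corrected form, from first principles.

*Literature Review.* Dual averaging is due to Nesterov [2]. Duchi, Agarwal, and Wainwright [3] analyzed its distributed version by comparing each agent with a centralized sequence; see also [4] and the recent account in [5]. The method was carried over to multiagent saddle-point problems in [6]. The proof in [1] imports Nesterov's lemma on the conjugate of the proximal function, two steps from [6], and a geometric bound on products of the weight matrices. That geometric bound goes back to Nedić, Olshevsky, Ozdaglar, and Tsitsiklis [7], who sort the agents, record which cuts are first crossed by which edges at which times, and finish with a Poincaré-type inequality. For stochastic saddle-point problems, the standard analysis also runs an auxiliary sequence driven by the noise [8].

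Our proof uses none of these results. It makes three simplifications.

1. The network is handled by a potential that is additive over level sets. Only 0–1 vectors, and hence one cut at a time, have to be examined. The potential telescopes, so no geometric rate is needed.
2. The agents are compared with a centralized point that has already seen the current subgradients. Its regret bound is a one-line telescoping sum. Stability, disagreement, and projection error then become a single distance estimate.
3. We keep the negative term of that regret bound and let it absorb the noise. This replaces the auxiliary sequence and preserves the term $NHC_\alpha$ of [1] exactly.

Several ingredients are borrowed. The centralized comparison follows [3, 4]. The look-ahead argument is the be-the-leader lemma of Kalai and Vempala [9], and retaining the regularizer increments in it is familiar from online learning (see, e.g., [10]). The loss of $\zeta/2$ at the first crossing of a cut is the idea of [7, Lemmas 2 and 4]. Passing to level sets is in the spirit of the evolving sets of Morris and Peres [11]. Our potential is Gini's mean difference, up to scale, and other rank-weighted sums serve as telescoping potentials in [12, 13]. What we contribute is the way these are combined, in particular the proof of Lemma A.1 and the use of inequality (A.8).

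Section 2 fixes the model, Section 3 states the theorem and explains the two corrections, and Section 4 concludes. The complete proof is in the Appendix.

*Notation and Terminology.* Fix $\gamma\in(0,1)$ and $\sigma_w,\sigma_z>0$. On $\mathbb R^n\times\mathbb R^m$ we use the standard inner product $\langle\cdot,\cdot\rangle$ and the mutually dual norms

$$
\|(w,z)\|^2=\gamma\sigma_w\|w\|_2^2+(1-\gamma)\sigma_z\|z\|_2^2,\qquad
\|(\tau_w,\tau_z)\|_*^2=\frac{\|\tau_w\|_2^2}{\gamma\sigma_w}+\frac{\|\tau_z\|_2^2}{(1-\gamma)\sigma_z}.
$$

Both are induced by inner products. A function $h$ is $\sigma$-*strongly convex* for a norm if

$$
h(\theta x+(1-\theta)x')\le\theta h(x)+(1-\theta)h(x')-\tfrac\sigma2\theta(1-\theta)\|x-x'\|^2,\qquad 0\le\theta\le1 .
$$

The indicator row vector of a set $S$ of agents is $\mathbf 1_S$.

## 2. Problem Setup

**2.1. Communication Network Model.** The agents form the set $\mathcal V=\{1,\dots,N\}$. Communication at time $k$ is described by a deterministic nonnegative matrix $P(k)=[p_{ij}(k)]$, whose links are $\mathcal E(k)=\{(j,i):p_{ij}(k)>0\}$.

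**2.2. Multiagent Saddle-Point Problem.** Let $\mathcal W\subset\mathbb R^n$ and $\mathcal Z\subset\mathbb R^m$ be compact convex sets, and put $\mathcal X=\mathcal W\times\mathcal Z$. Agent $i$ holds a function $\mathsf L^i(w,z)$ that is convex in $w$ and concave in $z$. The goal is a saddle point of $\mathsf L=\sum_i\mathsf L^i$, that is, a point $x^*=(w^*,z^*)\in\mathcal X$ with

$$
\mathsf L(w^*,z)\le \mathsf L(w^*,z^*)\le\mathsf L(w,z^*)\qquad\text{for all }(w,z)\in\mathcal X. \tag{1}
$$

Let $h_w$ and $h_z$ be continuous functions on $\mathcal W$ and $\mathcal Z$, strongly convex for $\|\cdot\|_2$ with moduli $\sigma_w$ and $\sigma_z$, and attaining the minimum value $0$ at $w_0$ and $z_0$. Put

$$
h(w,z)=\gamma h_w(w)+(1-\gamma)h_z(z),\qquad x_0=(w_0,z_0),\qquad H=\max_{\mathcal X}h .
$$

We let $\sigma>0$ be any modulus of strong convexity of $h$ for $\|\cdot\|$. The value $\sigma=1$ is always admissible.

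## 3. Main Results

**3.1. The Method and Assumptions.** For $\alpha>0$, let $\pi_\alpha(\varphi)$ be the minimizer of $-\langle x,\varphi\rangle+\alpha h(x)$ over $\mathcal X$. The method of [1] starts from $\varphi_0^i=0$ and $x_0^i=x_0$. For $k\ge0$, agent $i$ computes

$$
\varphi^i_{k+1}=\sum_{j=1}^Np_{ij}(k)\varphi_k^j+g_k^i,\qquad g_k^i=\mathbf G_k^i+\eta_k^i, \tag{2}
$$

and chooses any $x_{k+1}^i\in\mathcal X$ such that

$$
\big\|x_{k+1}^i-\pi_{\alpha_{k+1}}(-\varphi_{k+1}^i)\big\|\le\xi_{k+1}. \tag{3}
$$

Here $\eta_k^i$ is noise and $\mathbf G_k^i=(\mathbf G_w^i(x_k^i),-\mathbf G_z^i(x_k^i))$, where $\mathbf G^i_w$ is a subgradient of $\mathsf L^i$ in $w$ and $\mathbf G^i_z$ is a supergradient in $z$.

*Assumption 1 (connectivity).* There is an integer $B\ge1$ such that, for every $k\ge0$, the links in $\mathcal E(kB)\cup\dots\cup\mathcal E(kB+B-1)$ make $\mathcal V$ strongly connected.

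*Assumption 2 (weight matrix).* Each $P(k)$ is doubly stochastic, and its diagonal entries and nonzero entries are at least a fixed $\zeta>0$.

*Assumption 3 (bounded subgradients).* For every $i$ and every $x\in\mathcal X$, we have $\|\mathbf G_w^i(x)\|_2\le G_{\mathcal W}$ and $\|\mathbf G_z^i(x)\|_2\le G_{\mathcal Z}$. We write

$$
G=\left[\frac{G_{\mathcal W}^2}{\gamma\sigma_w}+\frac{G_{\mathcal Z}^2}{(1-\gamma)\sigma_z}\right]^{1/2}.
$$

*Assumption 4 (stochastic subgradient).* Let $\mathcal F_k$ be generated by all iterates $x_s^j$ with $s\le k$ and all noise vectors $\eta_s^j$ with $s<k$. Then $\mathbb E[\eta_k^i\mid\mathcal F_k]=0$ and $\mathbb E\|\eta_k^i\|_*^2\le\Phi^2$. The noise vectors of different agents may be dependent.

**3.2. Convergence Results.** The output of agent $v$ is the average $\widehat x_T^v=(\widehat w_T^v,\widehat z_T^v)=\frac1T\sum_{k=0}^{T-1}x_k^v$. The constants of [1], with $G$ in every place as in their derivation [1, (A.25)], are

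$$
V=1-\frac{\zeta}{4N^2},\qquad R=\Big(\frac{NB}{V(1-V)}+2\Big)(G+\Phi),
$$

$$
R_\xi=N(5G+\Phi),\qquad R_\alpha=\frac N\sigma\Big(\tfrac12(G+\Phi)^2+(5G+\Phi)R\Big).
$$

We also put $K=1+4BN(N-1)/\zeta$.

**Theorem 5.** *Let Assumptions 1–4 hold. Run (2) and (3) with $\alpha_k=C_\alpha\sqrt k$ and $\xi_k=C_\xi/\sqrt k$ for $k\ge1$, where $C_\alpha,C_\xi>0$. Then, for every saddle point $x^*$, every $v\in\mathcal V$, and every $T\ge1$,*

$$
\mathbb E\big|\mathsf L(\widehat x_T^v)-\mathsf L(x^*)\big|
\le\frac N{\sqrt T}\left[2(3G+\Phi)C_\xi+HC_\alpha+\frac{4\Phi^2+3K(3G+\Phi)(G+\Phi)}{\sigma C_\alpha}\right]. \tag{4}
$$

*In particular,*

$$
\mathbb E\big|\mathsf L(\widehat x_T^v)-\mathsf L(x^*)\big|
\le\frac1{\sqrt T}\left[2R_\xi C_\xi+NHC_\alpha+\frac{2R_\alpha}{C_\alpha}\right]. \tag{5}
$$

The proof is given in the Appendix.

*Remark 6.* Inequality (5) is [1, Theorem 5] with two corrections. To see that both are needed, take $N=1$, $\mathcal W=\mathcal Z=[-1,1]$, $\mathsf L(w,z)=w$, $h(w,z)=(w^2+z^2)/4$, and exact projections. The saddle value is $-1$.

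(a) The last term is printed in [1] as $2R_\alpha C_\alpha$, although it comes from summing $1/\alpha_k$. In the example, the error at $T=1$ equals $1$, while the printed bound tends to $0$ as $C_\alpha,C_\xi\to0$. The printed inequality is therefore false in general. When $C_\alpha\ge1$, it follows from (5).

(b) The noise condition is written in [1] as $\mathbb E[\eta_k^i]=0$, without conditioning. Draw a single fair sign $\epsilon$ and let $\eta_k^1=(2\epsilon,0)$ for all $k$. If $\epsilon=-1$, then $w_k^1=\min\{1,2\sqrt k/C_\alpha\}\to1$. The error thus tends to $2$ with probability $1/2$, and the method does not converge. Assumption 4 is the usual reading of zero-mean noise, as in [3].

*Remark 7.* The argument in [1, (A.9)] replaces the noise by its mean inside a maximum over comparison points. This is not valid, because the maximizer depends on the noise. The standard remedy is the auxiliary sequence of [8], but running it with the same step sizes adds a second term $NHC_\alpha$. Inequality (A.8) below avoids this loss. Also, the network factor $K$ in (4) is $O(BN^2/\zeta)$, whereas the corresponding factor in $R$ is at least $4BN^3/\zeta$.

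## 4. Conclusion

Under Assumptions 1–4, the corrected error bound of Yuan and Yang follows from elementary convexity and two telescoping sums, one for the network and one for the objective. The argument needs no conjugate function, no geometric mixing estimate, and no auxiliary noise sequence, and it lowers the network factor of [1] by one power of $N$.

## Appendix

### Proof of Theorem 5

We begin with two lemmas. The first concerns only the network. For $k<0$ set $P(k)=P(k\bmod B)$, so that Assumptions 1 and 2 hold at all integer times.

**Lemma A.1.** *Let Assumptions 1 and 2 hold. Fix $k\ge 0$ and $i\in\mathcal V$, and let $q_t=\mathbf 1_{\{i\}}P(k-1)P(k-2)\cdots P(k-t)$, with $q_0=\mathbf 1_{\{i\}}$. Then*

$$
\sum_{t\ge0}\sum_{j=1}^N\Big|q_t(j)-\frac1N\Big|\le\frac{4BN(N-1)}\zeta=K-1 .
$$

*Proof.* For a row vector $q$, put

$$
D(q)=\sum_{j<l}|q(j)-q(l)|,\qquad \operatorname{osc}(q)=\max_jq(j)-\min_jq(j).
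$$

Let $Q=P(s-1)\cdots P(s-2B)$ for some integer $s$. Its factors include a full block from Assumption 1. We claim that

$$
D(qQ)\le D(q)-\tfrac\zeta2\operatorname{osc}(q)\qquad\text{for every }q. \tag{A.1}
$$

First take $q=\mathbf 1_S$ with $\emptyset\ne S\ne\mathcal V$. Multiplication by doubly stochastic matrices keeps the entries in $[0,1]$ and their sum equal to $|S|$. By connectivity, some factor of $Q$ does not fix $\mathbf 1_S$. Let $A=[a_{lj}]$ be the first such factor, put $r=\mathbf 1_SA$, and choose $j$ with $r(j)\neq\mathbf 1_S(j)$. Consider

$$
r(j)=\sum_{l\in S}a_{lj},\qquad 1-r(j)=\sum_{l\notin S}a_{lj}.
$$

One of these sums contains $a_{jj}>0$, and the other is nonzero by the choice of $j$. Both are therefore at least $\zeta$, and one is at least $1/2$. Hence

$$
\|r\|_2^2=|S|-\sum_lr(l)(1-r(l))\le|S|-\zeta/2 .
$$

By Jensen's inequality, the remaining factors do not increase the Euclidean norm, so $\|\mathbf 1_SQ\|_2^2\le|S|-\zeta/2$. Now apply $|a-b|\le a+b-2ab$, valid for $a,b\in[0,1]$, to each pair of entries of $\mathbf 1_SQ$:

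$$
D(\mathbf 1_SQ)\le(N-1)|S|-|S|^2+\|\mathbf 1_SQ\|_2^2\le|S|(N-|S|)-\tfrac\zeta2=D(\mathbf 1_S)-\tfrac\zeta2 .
$$

For general $q$, let $S_\tau=\{j:q(j)>\tau\}$. Integrating over $\min q\le\tau<\max q$, we have

$$
q=(\min q)\mathbf 1_{\mathcal V}+\int\mathbf 1_{S_\tau}\,d\tau,\qquad D(q)=\int D(\mathbf 1_{S_\tau})\,d\tau .
$$

The seminorm $D$ vanishes at $\mathbf 1_{\mathcal V}=\mathbf 1_{\mathcal V}Q$. Therefore $D(qQ)\le\int D(\mathbf 1_{S_\tau}Q)\,d\tau\le D(q)-\frac\zeta2\operatorname{osc}(q)$, which is (A.1).

Finally, (A.1) gives $\frac\zeta2\operatorname{osc}(q_t)\le D(q_t)-D(q_{t+2B})$. Each $q_t$ is a probability vector, so $0\le D(q_t)\le N-1$ and $|q_t(j)-1/N|\le\operatorname{osc}(q_t)$. Telescoping yields $\sum_t\operatorname{osc}(q_t)\le4B(N-1)/\zeta$, and summing over $j$ completes the proof. ∎

The method never uses $\alpha_0$, so we are free to set $\alpha_0=C_\alpha/2$. With $\xi_0=0$, we then have $\|x_k^i-\pi_{\alpha_k}(-\varphi_k^i)\|\le\xi_k$ for all $k\ge0$. Define

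$$
\bar g_k=\frac1N\sum_{i=1}^Ng_k^i,\qquad s_k=\bar g_0+\dots+\bar g_k,\qquad y_k=\pi_{\alpha_k}(-s_k),\qquad\widehat y=\frac1T\sum_{k=0}^{T-1}y_k .
$$

Note that $y_k$ uses the subgradients of round $k$. Assumptions 3 and 4 give

$$
\big(\mathbb E\|g_k^i\|_*^2\big)^{1/2}\le G+\Phi. \tag{A.2}
$$

**Lemma A.2.** *Under the hypotheses of Theorem 5, the following hold.*

(a) *For all $i$ and $k\ge0$,*

$$
\big(\mathbb E\|x_k^i-y_k\|^2\big)^{1/2}\le\delta_k:=\xi_k+\frac{K(G+\Phi)}{\sigma\alpha_k}.
$$

(b) *For every realization of the noise and every $u\in\mathcal X$,*

$$
\sum_{k=0}^{T-1}\langle\bar g_k,y_k-u\rangle\le C_\alpha\sqrt T\,\Big(h(u)-\tfrac12h(\widehat y)\Big).
$$

*Proof.* (a) Unrolling (2), with $q_t$ as in Lemma A.1, gives

$$
\varphi_k^i-s_k=-\bar g_k+\sum_{t=0}^{k-1}\sum_{j=1}^N\Big(q_t(j)-\frac1N\Big)g_{k-1-t}^j .
$$

By Minkowski's inequality, (A.2), and Lemma A.1, $(\mathbb E\|\varphi_k^i-s_k\|_*^2)^{1/2}\le K(G+\Phi)$.

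Let $x=\pi_\alpha(\varphi)$ and $x'=\pi_\alpha(\varphi')$. By strong convexity, each of the two objectives grows by at least $\frac{\sigma\alpha}2\|x-x'\|^2$ from its own minimizer to the other point. Adding gives $\sigma\alpha\|x-x'\|^2\le\langle\varphi-\varphi',x-x'\rangle$, so $\pi_\alpha$ is Lipschitz with constant $1/(\sigma\alpha)$. Thus $\|x_k^i-y_k\|\le\xi_k+\|\varphi_k^i-s_k\|_*/(\sigma\alpha_k)$, which proves (a).

(b) The point $y_k$ minimizes $F_k(x)=\langle s_k,x\rangle+\alpha_kh(x)$ over $\mathcal X$. With $F_{-1}=0$ and $\alpha_{-1}=0$,

$$
\langle\bar g_k,y_k\rangle+(\alpha_k-\alpha_{k-1})h(y_k)=F_k(y_k)-F_{k-1}(y_k)\le\min F_k-\min F_{k-1}.
$$

Sum over $k<T$ and use $\min F_{T-1}\le F_{T-1}(u)$ to get

$$
\sum_{k<T}\langle\bar g_k,y_k-u\rangle\le\alpha_{T-1}h(u)-\sum_{k<T}(\alpha_k-\alpha_{k-1})h(y_k).
$$

Here $h\ge0$ and $\alpha_{T-1}\le C_\alpha\sqrt T$. Every increment $\alpha_k-\alpha_{k-1}$ with $k<T$ is at least $C_\alpha/(2\sqrt T)$; the first two equal $C_\alpha/2$ by our choice of $\alpha_0$. Jensen's inequality $\sum_{k<T}h(y_k)\ge Th(\widehat y)$ now gives (b). ∎

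*Proof of Theorem 5.* For $x=(w,z)$ and $u=(u_w,u_z)$ in $\mathcal X$, let

$$
\Gamma^i(x,u)=\mathsf L^i(w,u_z)-\mathsf L^i(u_w,z).
$$

This function is convex in $x$. By Assumption 3 and the Cauchy–Schwarz inequality, both $\mathsf L^i$ and $\Gamma^i(\cdot,u)$ are $G$-Lipschitz for $\|\cdot\|$. Adding the subgradient and supergradient inequalities at $x_k^i$ gives $\Gamma^i(x_k^i,u)\le\langle\mathbf G_k^i,x_k^i-u\rangle$. Consequently,

$$
\Gamma^i(y_k,u)\le\langle\mathbf G_k^i,x_k^i-u\rangle+G\|x_k^i-y_k\|, \tag{A.3}
$$

$$
T\,\big|\mathsf L(\widehat x_T^v)-\mathsf L(\widehat y)\big|\le NG\sum_{k<T}\|x_k^v-y_k\|. \tag{A.4}
$$

Since $\mathbf G_k^i=g_k^i-\eta_k^i$, we also have the identity

$$
\langle\mathbf G_k^i,x_k^i-u\rangle=\langle g_k^i,y_k-u\rangle+\langle\eta_k^i,u-x^*\rangle+\langle g_k^i,x_k^i-y_k\rangle-\langle\eta_k^i,x_k^i-x^*\rangle. \tag{A.5}
$$

*Choosing the comparison point.* Write $\widehat y=(a,b)$ and define the random point

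$$
u=\begin{cases}(w^*,b)&\text{if }\mathsf L(\widehat y)\ge\mathsf L(x^*),\\ (a,z^*)&\text{otherwise.}\end{cases} \tag{A.6}
$$

The sum $\sum_i\Gamma^i(\widehat y,u)$ equals $\mathsf L(\widehat y)-\mathsf L(w^*,b)$ in the first case and $\mathsf L(a,z^*)-\mathsf L(\widehat y)$ in the second. By (1) and convexity,

$$
T\,\big|\mathsf L(\widehat y)-\mathsf L(x^*)\big|\le T\sum_i\Gamma^i(\widehat y,u)\le\sum_{k<T}\sum_i\Gamma^i(y_k,u). \tag{A.7}
$$

The point $u$ differs from $x^*$ only in the component that it shares with $\widehat y$. This gives

$$
h(u)-\tfrac12h(\widehat y)+\tfrac\sigma{16}\|u-x^*\|^2\le H. \tag{A.8}
$$

Indeed, write $H=H_w+H_z$, where $H_w=\gamma\max h_w$ and $H_z=(1-\gamma)\max h_z$. If $u=(w^*,b)$, then

$$
h(u)-\tfrac12h(\widehat y)\le\gamma h_w(w^*)+\tfrac12(1-\gamma)h_z(b)\le H_w+\tfrac12H_z .
$$

Strong convexity at the midpoint of $(w_0,b)$ and $(w_0,z^*)$, together with $h\ge0$, gives $\frac\sigma8\|u-x^*\|^2\le H_z$. These two bounds prove (A.8). The other case is symmetric.

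*Bounding the error.* Put $\Lambda=NC_\alpha\sqrt T$ and $M=\sum_{k<T}\sum_i\eta_k^i$. Sum the first two terms on the right of (A.5) over $k$ and $i$. Lemma A.2(b), Young's inequality, and (A.8) bound the result by

$$
\Lambda\Big(h(u)-\tfrac12h(\widehat y)\Big)+\frac{\sigma\Lambda}{16}\|u-x^*\|^2+\frac{4\|M\|_*^2}{\sigma\Lambda}\le\Lambda H+\frac{4\|M\|_*^2}{\sigma\Lambda}.
$$

This holds for every realization, and the right side no longer involves $u$.

We now take expectations. The vectors $\sum_i\eta_k^i$ are martingale differences and $\|\cdot\|_*$ comes from an inner product, so $\mathbb E\|M\|_*^2\le TN^2\Phi^2$. The third term of (A.5) has expectation at most $(G+\Phi)\delta_k$, by the Cauchy–Schwarz inequality, (A.2), and Lemma A.2(a). The fourth term has mean zero by Assumption 4. Combining these estimates with (A.3), (A.4), and (A.7) gives

$$
T\,\mathbb E\big|\mathsf L(\widehat x_T^v)-\mathsf L(x^*)\big|\le\Lambda H+\frac{4TN^2\Phi^2}{\sigma\Lambda}+N(3G+\Phi)\sum_{k<T}\delta_k .
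$$

From $\sum_{k=1}^{T-1}k^{-1/2}\le2\sqrt T-1$ we get $\sum_{k<T}\xi_k\le2C_\xi\sqrt T$ and $\sum_{k<T}1/\alpha_k\le3\sqrt T/C_\alpha$. Dividing by $T$ proves (4).

*Comparing the constants.* Let $\kappa=BN^3/\zeta\ge1$. Since $4(N-1)\le N^2$, we have $K\le1+\kappa$, and hence $3K+4\le8\kappa+4$. Also $R\ge(4\kappa+2)(G+\Phi)$. Therefore

$$
4\Phi^2+3K(3G+\Phi)(G+\Phi)\le(3K+4)(5G+\Phi)(G+\Phi)\le2(5G+\Phi)R\le\frac{2\sigma R_\alpha}N .
$$

Together with $N(3G+\Phi)\le R_\xi$, this shows that (4) implies (5). ∎
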